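\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{On Power Spectra That Determine Local Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributions of rooted balls of a graph signal determine its power spectrum.
The converse fails in general, since the power spectrum only records second moments.
We ask when the converse holds on a large random regular graph.
For delocalized signals of mean zero, we show that it holds exactly when the limiting power spectrum is singular with respect to Lebesgue measure.
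The reason is that the singular component of every signal on such a graph is locally Gaussian, even if the signal is chosen after seeing the graph.
Backhausz and Szegedy proved this for a spectrum consisting of one frequency.
Our result covers all singular spectra, including continuous ones.
The proof recovers the signal from an arbitrarily coarse quantization, and applies the central limit theorem to the resulting martingale.
As consequences, we obtain a transferability bound that depends only on the power spectrum, and the sharp bound $2/\pi$ on the nonconstant singular power of a signal of unit amplitude.
\end{abstract}

\section{Introduction}

A graph signal can be summarized in the frequency domain by its power spectrum, or in the node domain by the distribution of its restrictions to rooted balls.
Roddenberry, Gama, Baraniuk and Segarra~\cite{RGBS} showed that the second summary controls the first: for bounded signals on graphs of bounded degree, convergence of local distributions implies convergence of power spectra.
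They also bounded the transferability of Lipschitz graph summaries by a Wasserstein distance between local distributions.
However, signal models are usually stated in the frequency domain, for instance by prescribing a band.
This raises the reverse question: \emph{which power spectra determine the local distribution of a signal?}
We answer it for random regular graphs.

The closest earlier work concerns a single frequency.
Elon~\cite{Elon} proposed a Gaussian model for eigenvectors of random regular graphs.
Backhausz and Szegedy~\cite{BS19} proved that all almost eigenvectors are locally Gaussian, and also treated tuples of them at nearby energies.
Exact eigenvectors have since been studied in finer detail at the spectral edge~\cite{HHY} and in the bulk~\cite{HHW}, and other graph models are treated in~\cite{DM}.
The argument of~\cite{BS19} maximizes an entropy functional over the finite-dimensional space of solutions to the eigenvector equation on a star.
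A signal with continuous spectrum satisfies no polynomial equation in the shift operator, so that reduction is unavailable.
In discrete time, Foia\c{s} and Str\u{a}til\u{a}~\cite{FS} showed that certain very thin continuous spectra, carried by Kronecker sets, force an ergodic process to be Gaussian.
We find that on a random regular graph every singular spectrum has this effect.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:generic} isolates the known property of random regular graphs that we use.
Our contributions are as follows.
\begin{enumerate}
\item We prove that the singular component of any local limit of signals with finite power is a Gaussian process (Section~\ref{sec:singular}).
\item We deduce that a power spectrum determines the local distribution if and only if it is singular (Section~\ref{sec:singular}).
\item We determine the singular parts of the power spectra of bounded signals, and bound transferability by the absolutely continuous power alone (Section~\ref{sec:bounded}).
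\end{enumerate}

\section{Graph Signals and Local Distributions}\label{sec:background}

Fix $D\geq3$ and put $q=D-1$.
Let $G$ be a $D$-regular graph on $n$ nodes.
We take its adjacency matrix $A$ as the shift operator; using the Laplacian only replaces each frequency $\lambda$ by $D-\lambda$.
If $u_1,\dots,u_n$ are orthonormal eigenvectors with eigenvalues $\lambda_j$, the \emph{power spectrum} of a signal $x\in\R^n$ is the measure
\[
\nu_x=\frac1n\sum_{j=1}^n\langle x,u_j\rangle^2\,\delta_{\lambda_j}.
\]
Write $\N^K(R)$ for the $K$-hop neighborhood of a node or set of nodes $R$.
The \emph{local distribution} $\mu_K(G,x)$ is the law of the rooted $K$-ball of a uniform node, together with its signal, up to isomorphism.
As in~\cite{RGBS}, fix $C>0$ and place nonisomorphic balls at distance $C$.
Two signals on the same ball are at their Euclidean distance, minimized over automorphisms and truncated at $2C$.
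The corresponding Wasserstein distance $W_1$ metrizes weak convergence.

Limits of local distributions are conveniently described on the $D$-regular tree $\T$, with a fixed node $o$.
A \emph{process} is a random signal $X=(X_v)_{v\in\T}$ whose law is invariant under all automorphisms of $\T$.
We write $\mu_K(X)$ for the law of its $K$-ball at $o$.
If $\E X_o^2<\infty$, the spectral theorem gives a unique measure $\nu_X$ on $[-D,D]$ such that
\[
\E\big[(p(A)X)_o^2\big]=\int p^2\,d\nu_X\qquad\text{for all real polynomials }p.
\]
This measure determines all the moments $\E X_uX_v$, because summation over a sphere of $\T$ is a polynomial in $A$.
White noise has the Kesten--McKay measure $\kappa$ as its spectrum, so that $\sum_v[p(A)]_{ov}^2=\int p^2\,d\kappa$.
The measure $\kappa$ is equivalent to Lebesgue measure on
\[
\Lambda=[-2\sqrt q,2\sqrt q].
\]

The \emph{lift} of $(G,x)$ is the process obtained by composing $x$ with a uniformly random covering map $\T\to G$.
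Its spectrum is $\nu_x$.
We write $x_n\to X$ if the lifts of $(G_n,x_n)$ converge in law to $X$.
Here $G_n$ has $n$ nodes, and $n$ ranges over an infinite set of integers.
Call $(G_n)$ \emph{locally tree-like} if, for each $K$, the fraction of its $K$-balls that are trees tends to one.
In that case, $x_n\to X$ means precisely that $\mu_K(G_n,x_n)\to\mu_K(X)$ for all $K$.
If $\|x_n\|^2/n$ is bounded, some subsequence converges.

Power can be lost in the limit by concentrating on few nodes.
We call $(x_n)$ \emph{delocalized} if the squared value of $x_n$ at a uniform node is uniformly integrable, as is the case for uniformly bounded signals.
If $x_n\to X$ and $\nu_{x_n}\to\nu$ weakly, then
\begin{equation}\label{eq:fatou}
\nu_X\leq\nu,\quad\text{with equality if $(x_n)$ is delocalized.}
\end{equation}
Indeed, Fatou's lemma gives $\int p^2\,d\nu_X\leq\int p^2\,d\nu$, uniform integrability gives equality, and squares of polynomials approximate all nonnegative continuous functions on $[-D,D]$.

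\section{Generic Regular Graphs}\label{sec:generic}

For an edge $e$ of $\T$ with endpoints $u,w$, put $\C^k(e)=\N^k(u)\cap\N^k(w)$.
Thus $\C^0(e)=\emptyset$ and $\C^{k+1}(e)=\N^k(\{u,w\})$.
With $H$ denoting Shannon entropy, define for a discrete process $Y$ with $H(Y_o)<\infty$
\[
f_k(Y)=H\big(Y_{\N^k(o)}\big)-\frac D2\,H\big(Y_{\C^k(e)}\big).
\]

\begin{definition}\label{def:generic}
A locally tree-like sequence $(G_n)$ of $D$-regular graphs is \emph{generic} if, for every $k$ and every finite alphabet,
\[
\liminf_{n\to\infty}\ \min_y f_k\big(\text{lift of }(G_n,y)\big)\geq0,
\]
where $y$ ranges over signals with values in that alphabet.
A process $X$ is \emph{attained} on $(G_n)$ if there are signals with $x_n\to X$ along a subsequence.
\end{definition}

\begin{lemma}\label{lem:generic}
Let $G_n$ be a uniformly random simple $D$-regular graph on $n$ nodes, for $Dn$ even.
Under any coupling, $(G_n)$ is almost surely generic.
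\end{lemma}

This is the counting inequality of Bowen~\cite{Bowen1} and Backhausz and Szegedy~\cite{BS18,BS19}.
Appendix~\ref{app:generic} proves it in the form needed here.
Note that attained processes are closed under polynomial filtering, addition of constants and convergence in law.
No restriction is placed on how the signals depend on the graphs.

\section{Singular Power Spectra}\label{sec:singular}

Let $X$ be a process with $\E X_o^2<\infty$, and let $\nu_X=\nu_X^{\rm ac}+\nu_X^{\rm s}$ be the Lebesgue decomposition with respect to $\kappa$.
Take a $\kappa$-null set $E$ carrying $\nu_X^{\rm s}$ and polynomials $p_t\to\mathbf 1_E$ in $L^2(\nu_X)$.
The \emph{singular component} $X^{\rm s}$ is the mean-square limit of $p_t(A)X$, that is, the output of the ideal filter with passband $E$.
Its spectrum is $\nu_X^{\rm s}$, and the orthogonal remainder $X-X^{\rm s}$ has spectrum $\nu_X^{\rm ac}$.
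The mean $m=\E X_o$ contributes $m^2\delta_D$ to $\nu_X$, so $X^{\rm s}$ also has mean $m$.

\begin{theorem}\label{thm:main}
Let $X$ be attained on a generic sequence, with $\E X_o^2<\infty$ and mean $m$.
Then $X^{\rm s}$ is a Gaussian process, and the spectrum of $X^{\rm s}-m$ is carried by $\Lambda$.
In particular, if $\nu_X$ is singular, then $X$ is Gaussian.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.
By its second assertion, singularity may equally be understood with respect to Lebesgue measure.
The case where $\nu_X$ is one atom is the theorem of~\cite{BS19}, which our proof does not use.

The proof starts from the fact that a process with singular spectrum can be recovered exactly from a dithered quantization $Y$, however coarse.
This is a form of the principle that singular spectrum carries no entropy~\cite{Hayes}.
The numbers $f_k(Y)$ decrease from the tiny value $H(Y_o)$ and remain nonnegative.
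Their decrements measure the failure of a Markov property, as in~\cite{Bowen2}, so $Y$ is nearly Markov at all radii simultaneously.
We use this to split $X$ into orthogonal pieces according to the direction in $\T$ from which the information about $X$ arrives.
Singularity then forces these pieces to form a martingale with small increments and nearly deterministic variance.

On finite graphs, the theorem applies to all signals in a band at once.

\begin{corollary}\label{cor:finite}
Let $E\subset\R$ be compact and of Lebesgue measure zero, and let $K\geq0$ and $\varepsilon>0$.
There is a $\delta>0$ such that a uniformly random $D$-regular graph $G_n$ has the following property with probability tending to one.
For every signal $x$ with $\|x\|^2\leq n$ and
\[
\nu_x\{\lambda:\operatorname{dist}(\lambda,E)>\delta\}\leq\delta,
\]
there is a Gaussian process $Z$ with $W_1(\mu_K(G_n,x),\mu_K(Z))\leq\varepsilon$.
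\end{corollary}

The deduction is given in Appendix~\ref{app:finite}.
For example, $E$ may be a Cantor set of Hausdorff dimension one.

We can now answer the question in the introduction.
By Theorem~\ref{thm:main}, restricting to spectra on $\Lambda$ amounts to requiring that the limiting mean be zero.
For a finite measure $\nu$ on $\Lambda$, let $Z_\nu$ be the centered Gaussian process with spectrum $\nu$.

\begin{theorem}\label{thm:converse}
Let $(G_n)$ be generic and let $\nu$ be a finite measure on $\Lambda$.
There are delocalized signals $x_n$ on $G_n$ with $\nu_{x_n}\to\nu$.
If $\nu$ is singular, every such sequence satisfies $\mu_K(G_n,x_n)\to\mu_K(Z_\nu)$ for all $K$.
If $\nu$ is not singular, there are two such sequences whose local distributions have different limits, already for $K=0$.
\end{theorem}

The proof is in Appendix~\ref{app:converse}.

\section{Bounded Signals and Transferability}\label{sec:bounded}

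The convergence and transferability results of~\cite{RGBS} assume bounded signals.
A bounded Gaussian variable is constant, so the spectrum of a nonconstant bounded attained process is never purely singular.
The next theorem gives the exact restriction.

\begin{theorem}\label{thm:bounded}
Let $(G_n)$ be generic.
If the signals $x_n$ take values in $[-1,1]$ and $\nu_{x_n}\to\nu$, then
\[
\nu^{\rm s}\big([-D,D)\big)\leq\frac2\pi .
\]
Conversely, every singular measure on $\Lambda$ of mass at most $2/\pi$ equals $\nu^{\rm s}$ for some such sequence.
\end{theorem}

We prove this in Appendix~\ref{app:bounded}.
The constant is familiar from the spectrum of clipped Gaussian noise~\cite{VM}.
Here it applies to every bounded signal, with no assumption on its origin.
In particular, a balanced $\pm1$ signal has at least $1-2/\pi$ of its limiting power in the absolutely continuous spectrum.

When the spectrum is not singular, its absolutely continuous part limits the ambiguity in the local distribution.

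\begin{corollary}\label{cor:transfer}
Let $x_n$ and $x'_{n'}$ be delocalized signals on generic sequences $(G_n)$ and $(G'_{n'})$, whose power spectra converge to the same measure $\nu$ on $\Lambda$.
Then, for every $K$,
\[
\limsup_{n,n'\to\infty}W_1\big(\mu_K(G_n,x_n),\mu_K(G'_{n'},x'_{n'})\big)
\leq2\sqrt{|\N^K(o)|\;\nu^{\rm ac}(\Lambda)} .
\]
\end{corollary}

To see this, pass to subsequential limits $X$ and $X'$.
By~\eqref{eq:fatou} and Theorem~\ref{thm:main}, both singular components have the law of $Z_{\nu^{\rm s}}$.
The expected squared distance between $X$ and $X^{\rm s}$ on $\N^K(o)$ is $|\N^K(o)|\,\nu^{\rm ac}(\Lambda)$, and likewise for $X'$.
The triangle inequality gives the bound.
As in~\cite{RGBS}, multiplying it by $L$ bounds the change in the average of any $L$-Lipschitz function of rooted $K$-balls.

\subsection{Examples and Discussion}

\noindent\textbf{Example: Discrete time.}
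On long cycles, the signal $x_v=\cos(\alpha v)$ is bounded and has a single atom as its limiting spectrum.
Hence the assumption $D\geq3$ is necessary.
It enters the proof through the decay of $q^{-j/2}$.

\medskip\noindent\textbf{Example: Graphs of large girth.}
For odd $D$, a balanced $\pm1$ signal on the complete graph with $D+1$ nodes is an eigenvector with eigenvalue $-1$.
It lifts to covers of arbitrarily large girth, where all of its unit power remains at one frequency.
Thus Theorems~\ref{thm:main} and~\ref{thm:bounded} fail for general locally tree-like sequences.

\medskip\noindent\textbf{Independence of bands.}
The components of an attained process in disjoint null sets of frequencies are uncorrelated linear functions of $X^{\rm s}$.
By Theorem~\ref{thm:main}, they are independent.
No choice of signal can couple them locally.

\section{Conclusion}

On random regular graphs, the passage from local distributions to power spectra can be inverted exactly at the singular spectra, and the inverse is the Gaussian law.
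Every departure from Gaussian behavior must therefore be paid for with absolutely continuous power.

Our argument gives no rate, and the width $\delta$ in Corollary~\ref{cor:finite} depends on the set $E$.
It would be interesting to know whether a small total bandwidth suffices, regardless of the shape of the band.
A stronger question is whether the conclusion holds for every signal spanned by $o(n)$ eigenvectors.

\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

We use the configuration model, a uniform matching of $Dn$ half-edges, numbered $1,\dots,D$ at each node.
Its probability of being simple is bounded away from zero, and the number of cycles of each fixed length has bounded second moment~\cite{Bollobas}.
Conditioned on simplicity, it is a uniform graph with uniform numberings.
Hence, for fixed $k$, the graph $G_n$ has at most $n^{3/4}$ cycles of length at most $2k+1$, except with probability $O(n^{-3/2})$.

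The condition on $f_0$ is trivial, so fix $k\geq1$, a finite alphabet and $\varepsilon>0$.
Given a signal $y$, the \emph{pattern} of a node is its tree of nonbacktracking walks of length at most $k$, labeled by $y$, with children ordered by their half-edge numbers.
The pattern of a half-edge is the ordered pair of such trees of depth $k-1$ on its near and far sides.
It is determined by the number of the half-edge and the pattern of its node.
Thus the empirical law $\pi'$ of half-edge patterns is a linear function of the empirical law $\pi$ of node patterns.
Matched half-edges have reversed patterns.

At most $e^{nH(\pi)}$ assignments of patterns to nodes have empirical law $\pi$.
Given one, let $n_a$ count the half-edges with pattern $a$.
At most $\prod_a\sqrt{n_a!}$ matchings pair reversed patterns, out of a total of $(Dn-1)!!\geq\sqrt{(Dn)!/(Dn)}$.
The ratio is at most $n^{O(1)}e^{-(D/2)nH(\pi')}$.
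There are polynomially many $\pi$, so
\begin{equation}\label{eq:count}
\Pr\Big(\text{some }y\text{ has }H(\pi)-\tfrac D2H(\pi')<-\varepsilon\Big)\leq n^{O(1)}e^{-\varepsilon n}.
\end{equation}

Suppose a simple graph has few short cycles in the above sense, and carries a signal whose lift $Y$ has $f_k(Y)<-2\varepsilon$.
Number its half-edges at random.
The expectation of $\pi$ is within $o(1)$ of the law of $Y_{\N^k(o)}$, uniformly in the signal.
Each coordinate of $\pi$ has variance $O(1/n)$, since nodes at distance more than $2k$ have independent patterns.
Consequently $\pi'$ is also close to the law of $Y_{\C^k(e)}$.
By uniform continuity of entropy, for large $n$ at least half of the numberings lie in the event in~\eqref{eq:count}.
Such graphs therefore have exponentially small probability.
The Borel--Cantelli lemma completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

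The process $X^{\rm s}-m$ is attained, so we may assume that $X$ is centered and that $\nu=\nu_X$ is singular with respect to $\kappa$.
Polynomials are dense in $L^2(\nu+\kappa)$, so there are polynomials $r_t$ with
\begin{equation}\label{eq:separate}
r_t\to1\text{ in }L^2(\nu),\qquad r_t\to0\text{ in }L^2(\kappa).
\end{equation}

\subsection{Coarse quantization}

Let $(\theta_v)$ be independent uniform variables on $[0,1)$, independent of $X$.
For integers $i\geq1$, put
\[
Y^i_v=\lfloor X_v/i+\theta_v\rfloor .
\]
These processes have three properties.

First, \emph{$X$ is a measurable function of $Y^i$.}
Given $X$, the coordinates of $iY^i-X$ are independent, centered and bounded by $i$.
The spectrum of this difference is thus a multiple of $\kappa$, and $r_t(A)(iY^i)\to X$ in mean square by~\eqref{eq:separate}.

Second, \emph{$H(Y^i_o)$ is finite and tends to zero.}
Indeed, $\E|Y^i_o|=\E|X_o|/i$, and Gibbs' inequality gives $H(Y_o^i)\leq s\,\E|Y_o^i|+\log\sum_{z\in\mathbb Z}e^{-s|z|}$ for every $s>0$.

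Third, \emph{$f_k(Y^i)\geq0$ for all $k$.}
Take $x_n\to X$ and apply the same random quantizer to $x_n$, clipping its output to $[-t,t]$.
On a tree ball, the conditional law of the output is a continuous function of the input.
The empirical frequencies of output patterns have variance $O(1/n)$.
Hence the ball laws of the lifted outputs converge in probability to those of the clipped $Y^i$, which therefore has $f_k\geq0$ by Definition~\ref{def:generic}.
Letting $t\to\infty$ through the integers proves the claim.

From now on we suppress the index $i$.
The notation $o(1)$ refers to $i\to\infty$ with all other choices fixed, and \emph{bounded} means bounded by a constant independent of $i$.
For a set of nodes $B$, let $\E_B$ denote conditional expectation given $Y_B$.

Call two finite subtrees $R,R'$ \emph{adjacent} if they share exactly one node $w$, or if they are disjoint and joined by an edge $e$.
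The set $B_k=\N^k(R)\cap\N^k(R')$ equals $\N^k(w)$ in the first case and $\C^k(e)$ in the second.

\begin{lemma}\label{lem:markov}
Let $R,R'$ be adjacent.
For $k\geq0$, let $Z_k$ be a function of $Y_{\N^k(R')}$.
Assume that $|Z_k|\leq c$ and $\sum_k\E Z_k^2\leq c$, with $c$ independent of $i$ and $k$.
Then
\[
\sum_k\big\|(\E_{\N^k(R)}-\E_{B_k})Z_k\big\|_2^2=o(1),\qquad
\sum_k\big\|(\E_{\N^k(R)}-\E_{B_k})Z_k\big\|_1=o(1).
\]
\end{lemma}

\begin{proof}
Put $a_k=H(Y_{\N^k(o)})$ and $b_k=H(Y_{\C^k(e)})$, so that $f_k=a_k-\frac D2b_k$.
Let $f_k'=\frac D2b_{k+1}-qa_k$.
Subadditivity of conditional entropy gives
\[
f_k-f_k'=\tfrac D2(2a_k-b_k-b_{k+1})\geq0,\qquad
f_k'-f_{k+1}=D(b_{k+1}-a_k)-(a_{k+1}-a_k)\geq0.
\]
Thus $f_0\geq f_0'\geq f_1\geq\dots\geq0$, and $f_0=H(Y_o)=o(1)$.

For a finite subtree $R$, define $\delta_k(R)=|R|a_k-(|R|-1)b_k-H(Y_{\N^k(R)})$.
This vanishes on single nodes.
For adjacent subtrees,
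\[
I_k:=I\big(Y_{\N^k(R)};Y_{\N^k(R')}\,\big|\,Y_{B_k}\big)=\delta_k(R\cup R')-\delta_k(R)-\delta_k(R').
\]
Adding one leaf at a time shows that $\delta_k$ is nonnegative and increasing under inclusion.
The identities $|\N^{j+1}(o)|-\frac D2|\C^{j+1}(e)|=1=\frac D2|\C^{j+1}(e)|-q|\N^j(o)|$ yield
\begin{align*}
\delta_k(\N^{j+1}(o))-\tfrac D2\delta_k(\C^{j+1}(e))&=f_k-f_{k+j+1},\\
\tfrac D2\delta_k(\C^{j+1}(e))-q\,\delta_k(\N^j(o))&=f_k-f'_{k+j}.
\end{align*}
Adding these equations and summing over $k$, we get
\[
\sum_k\delta_k(\N^{j+1}(o))\leq q\sum_k\delta_k(\N^j(o))+2(j+1)f_0.
\]
By induction, $\sum_k\delta_k(R)=o(1)$ for every fixed $R$.
Hence $\sum_kI_k=o(1)$.

Let $\ell_k$ be the relative entropy of the conditional law of $Y_{\N^k(R')}$ given $Y_{\N^k(R)}$ with respect to its conditional law given $Y_{B_k}$.
Then $\E\ell_k=I_k$.
For probability vectors $P,P'$, the quantity $\sum(\sqrt P-\sqrt{P'})^2$ is at most their relative entropy.
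By Cauchy--Schwarz,
\[
\big|(\E_{\N^k(R)}-\E_{B_k})Z_k\big|^2\leq2\ell_k\big(\E_{\N^k(R)}Z_k^2+\E_{B_k}Z_k^2\big).
\]
The two sums in the lemma are therefore at most $4c^2\sum_kI_k$ and $2(c\sum_kI_k)^{1/2}$.
\end{proof}

\subsection{Projections associated with half-trees}

Edges are now directed.
An edge $e$ has tail $e^-$, head $e^+$ and reversal $\bar e$.
We write $e\to g$ if $g^-=e^+$ and $g\neq\bar e$.
Define
\[
\Delta_{e,k}=\E_{\N^k(e^+)}-\E_{\C^k(e)},\qquad Q_e=\sum_{k\geq0}\Delta_{e,k}.
\]
The sets $\C^0(e)\subset\N^0(e^+)\subset\C^1(e)\subset\N^1(e^+)\subset\cdots$ exhaust $\T$, adding layers alternately in front of and behind $e$.
Hence $Q_e$ is an orthogonal projection, which keeps the martingale increments due to the layers in front.
On centered functions of $Y$,
\begin{equation}\label{eq:complement}
1-Q_e=\sum_{k\geq0}\Delta'_{e,k},\qquad\Delta'_{e,k}=\E_{\N^k(\{e^-,e^+\})}-\E_{\N^k(e^+)}.
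\end{equation}

To pass to the limit, call a sequence $Z=(Z^i)$ \emph{admissible} if $Z^i$ is a function of $Y^i$ and the squares $(Z^i)^2$ are uniformly integrable.
Such a sequence is approximated in $L^2$, uniformly in $i$, by bounded ones.
Each $X_v$, viewed as a constant sequence, is admissible.
Fix a nonprincipal ultrafilter on the indices, and take all limits in $i$ along it.
Let $\mathcal H$ be the Hilbert space obtained from the centered admissible sequences, with inner product $\lim_i\E[Z^iZ'^i]$, by discarding null vectors and completing.
Its norm is written $\|\cdot\|$, without a subscript.
Martingale transforms with multipliers in $\{0,1\}$ are bounded on $L^4$ by a universal constant~\cite{Burkholder}.
Thus $Q_e$ preserves admissibility and defines an orthogonal projection on $\mathcal H$.

\begin{lemma}\label{lem:relations}
The following hold on $\mathcal H$.
\begin{enumerate}
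\item[(a)] $Q_{\bar e}Q_e=0$.
\item[(b)] $(1-Q_{e'})(1-Q_e)=0$ for distinct edges $e,e'$ with the same head.
\item[(c)] $Q_g\leq Q_e$ whenever $e\to g$.
\item[(d)] $Q_gQ_{g'}=0$ for distinct edges $g,g'$ with the same tail.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to test (a) and (b) on a bounded centered $Z$.
Both $\Delta_{e,k}$ and $\Delta_{\bar e,k}$ are subprojections of $\E_{\C^{k+1}(e)}-\E_{\C^k(e)}$, and these differences are orthogonal for distinct $k$.
Therefore $\|Q_{\bar e}Q_eZ\|_2^2=\sum_k\|\Delta_{\bar e,k}\Delta_{e,k}Z\|_2^2$.
This is $o(1)$ by Lemma~\ref{lem:markov} with $R=\{e^-\}$, $R'=\{e^+\}$ and $Z_k=\Delta_{e,k}Z$.

For (b), let $w$ be the common head.
Both $\Delta'_{e,k}$ and $\Delta'_{e',k}$ are subprojections of $\E_{\N^{k+1}(w)}-\E_{\N^k(w)}$.
By~\eqref{eq:complement}, the same argument applies with $R=\{e'^-,w\}$, $R'=\{e^-,w\}$ and $Z_k=\Delta'_{e,k}Z$.

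If $e\to g$, then (a) and (b) give $Q_g\leq1-Q_{\bar g}\leq Q_e$, proving (c).
Finally, $Q_g\leq1-Q_{\bar g}$ and $Q_{g'}\leq1-Q_{\bar g'}$, so (b) implies (d).
\end{proof}

The $Q_e$ thus behave like indicators of half-trees, as do the projections in the boundary realizations of free group representations~\cite{KS}.
In particular, if two edges point away from a common node, their projections are orthogonal unless one edge lies on the path to the other.

An \emph{edge field} is a family $\phi=(\phi_e)$ of centered admissible sequences that is equivariant, for each $i$, under the action of the automorphisms of $\T$ on $(X,\theta)$.
Its norm $\|\phi\|=\|\phi_e\|$ does not depend on $e$.
Write $(M\phi)_e=q^{-1}\sum_{g:e\to g}\phi_g$.
The next estimate follows the pattern of Haagerup's inequality~\cite{Haagerup}.

\begin{lemma}\label{lem:mixing}
Every edge field satisfies $\|M^j\phi\|\leq(j+2)q^{(1-j)/2}\|\phi\|$.
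\end{lemma}

\begin{proof}
Consider a path $e_0\to\dots\to e_j=g$.
There are $q^{j-l}$ edges $e'$ lying $j-l$ steps before $g$.
The stabilizer of $g$ permutes them transitively, and their projections $1-Q_{e'}$ are orthogonal by Lemma~\ref{lem:relations}(b,c).
Hence $\|(1-Q_{e_l})\phi_g\|\leq q^{-(j-l)/2}\|\phi\|$.
Now write
\[
\phi_g=(1-Q_{e_0})\phi_g+\sum_{l=0}^{j-1}(Q_{e_l}-Q_{e_{l+1}})\phi_g+Q_g\phi_g,
\]
and sum over the $q^j$ paths starting with a fixed $e_0$.
The first and last terms each contribute norm at most $q^{j/2}\|\phi\|$.
The terms with index $l$ have norm at most $q^{-(j-l-1)/2}\|\phi\|$.
They form $q^l$ orthogonal groups of $q^{j-l}$ terms, according to the edge $e_l$, and so contribute at most $q^{(j+1)/2}\|\phi\|$.
Dividing by $q^j$ proves the claim.
\end{proof}

\subsection{Consequences of singularity}

Let $\mathcal E$ be the Hilbert completion of the edge fields with $Q_e\phi_e=\phi_e$ in $\mathcal H$.
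Call a field \emph{simple} if it has the form $(Q_eZ_e)$ with $(Z_e)$ equivariant and bounded.
Truncation shows that simple fields are dense in $\mathcal E$.
By Lemma~\ref{lem:relations}(c,d), the following formulas define an isometry $U$ of $\mathcal E$ and its adjoint:
\[
(U\phi)_e=q^{-1/2}\sum_{g:e\to g}\phi_g,\qquad
(U^*\phi)_g=q^{-1/2}Q_g\sum_{e:e\to g}\phi_e .
\]
Define $h\in\mathcal E$ by $h_e=Q_eX_{e^-}$.
For a finite subtree $R$, let $\partial R$ be the set of edges leaving $R$.

\begin{lemma}\label{lem:singular}
The measure $\nu$ is carried by $\Lambda$, and $h$ lies in a reducing subspace on which $U$ is unitary.
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $e_0\to\dots\to e_l=e$ and $e_0^-=v$, then $Q_eX_v=q^{-l/2}(U^{*l}h)_e$.
\item[(b)] If $R$ is a finite subtree containing $v$, then $X_v=\sum_{e\in\partial R}Q_eX_v$.
\item[(c)] There are real polynomials $p_t(z)=\sum_jc_{t,j}z^j$ with $\|p_t(U)\|\leq1$ and $p_t(U)h\to h$, such that $\sum_j|c_{t,j}|\rho^j\to0$ for every $0<\rho<1$.
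\end{enumerate}
\end{lemma}

\begin{proof}
Consider the projections $\Pi_v=1-\sum_{e^-=v}Q_e$.
Suppose $v,v'$ are at distance at least two.
Let $e$ be the first edge from $v$ toward $v'$, and let $e'$ be the edge entering $e^+$ from the side of $v'$.
Then $\Pi_v\leq1-Q_e$, and $\Pi_{v'}\leq1-Q_{e'}$ by Lemma~\ref{lem:relations}(c).
Hence $\Pi_v\Pi_{v'}=0$.
Since $\T$ is bipartite, $\sum_v\Pi_v\leq2$.

Let $Z=p(A)X$ for any polynomial $p$.
Exchanging $o$ and $v$ by an automorphism gives
\[
\sum_v\|\Pi_oZ_v\|^2=\sum_v\|\Pi_vZ_o\|^2\leq2\|Z_o\|^2.
\]
Writing $Z=(1-r_t)(A)Z+r_t(A)Z$ and applying Cauchy--Schwarz to the second term, we obtain
\[
\|\Pi_oZ_o\|\leq\|(1-r_t)p\|_{L^2(\nu)}+\sqrt2\,\|r_t\|_{L^2(\kappa)}\|Z_o\|.
\]
By~\eqref{eq:separate}, $\Pi_oZ_o=0$.
That is, $Z_v=\sum_{g^-=v}Q_gZ_v$ for every $v$.

Put $(JZ)_e=Q_eZ_{e^-}$.
The last identity and Lemma~\ref{lem:relations} give $\|JZ\|^2=\|Z_o\|^2/D$ and
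\[
(JAZ)_e=Q_eZ_{e^+}+\sum_{e':e'\to e}Q_eZ_{e'^-}
=\sum_{g:e\to g}Q_gZ_{g^-}+Q_e\sum_{e':e'\to e}Q_{e'}Z_{e'^-}.
\]
Thus $JAZ=\sqrt q\,(U+U^*)JZ$.
The spectral measure of $h=JX$ for $\sqrt q\,(U+U^*)$ is therefore $\nu/D$.
In particular, $\nu$ is carried by $\Lambda$, and so it is singular with respect to Lebesgue measure.

By the Wold decomposition~\cite{NF}, the isometry $U$ is the direct sum of a unitary operator and copies of the unilateral shift.
On each copy of the shift, $U+U^*$ has absolutely continuous spectrum.
Hence $h$ lies in the unitary part.
After complexification, its spectral measure $\tilde\nu$ for $U$ is singular on the circle, since $z\mapsto\sqrt q\,(z+\bar z)$ maps it to $\nu/D$.

For (a), we have $Q_eX_v=Q_eh_{e_0}$ and $h=U^lU^{*l}h$.
Expanding $(U^lU^{*l}h)_{e_0}$ and applying $Q_e$ leaves only the term indexed by $e$.
Since $U^{*l}h$ lies in the range of $U$, it follows that $Q_eX_v=\sum_{g:e\to g}Q_gX_v$.
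Starting from $R=\{v\}$ and adding one leaf at a time proves (b).

For (c), we use Fatou's theorem~\cite[Chapter~6]{Hoffman}: for every compact null subset $F$ of the circle, some function in the disc algebra equals $1$ on $F$ and has modulus less than $1$ elsewhere on the closed disc.
Choose $F$ carrying almost all of $\tilde\nu$, raise this function to a high power, and take a Fej\'er mean of high order.
This gives polynomials $p_t$, bounded by $1$ on the disc, that tend to $1$ in $L^2(\tilde\nu)$ and to $0$ uniformly on $|z|\leq\frac12$.
Each coefficient is bounded by $1$ and tends to zero, which gives the last assertion.
The bound $\|p_t(U)\|\leq1$ is von Neumann's inequality~\cite{NF}.
As $U$ and $h$ are real, all these conclusions survive replacing the coefficients by their real parts.
\end{proof}

\subsection{Martingales and their variances}

For admissible $Z,Z'$, define the sequence of random variables
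\[
V_e(Z,Z')=\sum_k\E_{\C^k(e)}\big[(\Delta_{e,k}Z)(\Delta_{e,k}Z')\big].
\]
This bilinear form is pointwise positive semidefinite and depends only on $Q_eZ$ and $Q_eZ'$.
It satisfies
\begin{equation}\label{eq:Vbound}
\E V_e(Z,Z)=\|Q_eZ\|_2^2,\qquad\|V_e(Z,Z')\|_1\leq\|Q_eZ\|_2\|Q_eZ'\|_2.
\end{equation}
If $|Z|\leq c$, the summands $s_k$ of $V_e(Z,Z)$ obey $\E_{\C^k(e)}\sum_{l\geq k}s_l\leq c^2$.
Hence
\begin{equation}\label{eq:Vsquare}
\E V_e(Z,Z)^2\leq2\sum_k\E\Big[s_k\sum_{l\geq k}s_l\Big]\leq2c^4.
\end{equation}
We write $\approx$ for equality up to an error whose $L^1$ norm has limit zero.
For edge fields, $V_e(\phi,\psi)$ means $V_e(\phi_e,\psi_e)$.

\begin{lemma}\label{lem:martingale}
Let $R$ be a finite subtree, let $g_1,\dots,g_r\in\partial R$ be distinct, and let $Z_1,\dots,Z_r$ be admissible with $|Z_j|\leq c$.
For each $i$, there is a martingale started at zero, with increments bounded by $4c$, whose limit $L$ and total conditional variance $\langle L\rangle$ satisfy
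\[
\Big\|L-\sum_jQ_{g_j}Z_j\Big\|_2=o(1),\qquad\langle L\rangle\approx\sum_jV_{g_j}(Z_j,Z_j).
\]
Moreover, all edge fields $\phi,\psi\in\mathcal E$ satisfy
\begin{equation}\label{eq:additive}
V_e(U\phi,U\psi)\approx q^{-1}\sum_{g:e\to g}V_g(\phi,\psi).
\end{equation}
\end{lemma}

\begin{proof}
Put $R_0=R$ and $R_j=R\cup\{g_1^+,\dots,g_j^+\}$.
The sets $\N^k(R_j)$ increase in the lexicographic order of $(k,j)$.
Define
\[
d_{k,j}=\Delta_{g_j,k}Z_j,\qquad
\epsilon_{k,j}=\E_{\N^k(R_{j-1})}d_{k,j},\qquad
\tilde d_{k,j}=d_{k,j}-\epsilon_{k,j}.
\]
The $\tilde d_{k,j}$ are martingale differences for the resulting filtration, bounded by $4c$.
Let $L$ be their sum.

Apply Lemma~\ref{lem:markov} to the adjacent subtrees $R_{j-1}$ and $\{g_j^+\}$.
Since $\E_{\C^k(g_j)}d_{k,j}=0$, it gives $\sum_k\|\epsilon_{k,j}\|_2^2=o(1)$.
Each $\epsilon_{k,j}$ is orthogonal to all functions of $Y_{\C^k(g_j)}$.
These include $\epsilon_{l,j}$ whenever $k-l$ exceeds the diameter of $R_r$.
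Thus $\|\sum_k\epsilon_{k,j}\|_2=o(1)$, proving the claim about $L$.
Applying the $L^1$ part of Lemma~\ref{lem:markov} to $d_{k,j}^2$ gives
\begin{equation}\label{eq:condvar}
\sum_{k,j}\big\|\E_{\N^k(R_{j-1})}\tilde d_{k,j}^{\,2}-\E_{\C^k(g_j)}d_{k,j}^2\big\|_1=o(1),
\end{equation}
because $\E_{\N^k(R_{j-1})}\tilde d_{k,j}^{\,2}=\E_{\N^k(R_{j-1})}d_{k,j}^2-\epsilon_{k,j}^2$.
This proves the claim about $\langle L\rangle$.

For~\eqref{eq:additive}, polarization, density and~\eqref{eq:Vbound} let us assume that $\phi=\psi=(Q_gZ_g)$ is simple.
Use the construction with $R=\{e^-,e^+\}$ and the $q$ successors of $e$, so that $L=\sqrt q\,(U\phi)_e$ in $\mathcal H$.
Here $\N^k(R_0)=\C^{k+1}(e)$ and $\N^k(R_q)=\N^{k+1}(e^+)$.
Hence $\Delta_{e,0}L=0$ and $\Delta_{e,k+1}L=\sum_j\tilde d_{k,j}$, which gives
\[
V_e(L,L)=\sum_{k,j}\E_{\C^{k+1}(e)}\tilde d_{k,j}^{\,2}.
\]
Since $\C^k(g_j)\subset\C^{k+1}(e)\subset\N^k(R_{j-1})$, applying $\E_{\C^{k+1}(e)}$ inside each norm in~\eqref{eq:condvar} shows that $V_e(L,L)\approx\sum_jV_{g_j}(\phi,\phi)$.
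\end{proof}

\begin{lemma}\label{lem:constant}
Let $\phi=U^{*l}h$ and $\psi=U^{*l'}h$ with $l,l'\geq0$.
Then $V_e(\phi,\psi)\approx\E V_e(\phi,\psi)$.
\end{lemma}

\begin{proof}
For an edge field $\chi\in\mathcal E$, put $\Phi(\chi)=\lim_i\|V_e(\chi,\psi)-\E V_e(\chi,\psi)\|_1$.
This is a seminorm, bounded by $2\|\chi\|\|\psi\|$.
Let $b=(Q_eZ_e)$ be simple, with $|Z_e|\leq c$.
Since $\psi=U^jU^{*j}\psi$, iterating~\eqref{eq:additive} gives
\[
V_e(U^jb,\psi)\approx(M^jF)_e,\qquad F_g=V_g(b,U^{*j}\psi).
\]
Pointwise Cauchy--Schwarz, H\"older's inequality and~\eqref{eq:Vsquare} give $\lim_i\|F_g\|_{4/3}\leq2c\|\psi\|$, uniformly in $j$.
Split $F_g$ according to whether $|F_g|$ exceeds $q^{j/4}$.
The large part has limiting $L^1$ norm at most $(2c\|\psi\|)^{4/3}q^{-j/12}$, and $M$ is a contraction in $L^1$.
The small part, once centered, is an edge field of norm at most $q^{j/4}$, to which Lemma~\ref{lem:mixing} applies.
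Thus $\Phi(U^jb)\leq c'q^{-j/12}$, with $c'$ independent of $j$.

With the polynomials of Lemma~\ref{lem:singular}(c), we now have
\[
\Phi(\phi)\leq2\|\psi\|\big(\|\phi-p_t(U)\phi\|+\|\phi-b\|\big)+c'\sum_j|c_{t,j}|q^{-j/12}.
\]
Here $p_t(U)\phi\to\phi$, because $U$ and $U^*$ commute on the unitary part.
Let $t\to\infty$, and then let $b$ approach $\phi$.
This gives $\Phi(\phi)=0$.
\end{proof}

\subsection{The central limit argument}

Let $S=\sum_{v\in\N^K(o)}\alpha_vX_v$ be a finite linear combination, with $\sigma^2=\E S^2>0$.
We must show that $S$ is Gaussian.
Fix $\eta>0$.
We first find a ball $R\supset\N^K(o)$ and admissible sequences $Z_e$, for $e\in\partial R$, such that
\begin{equation}\label{eq:small}
|Z_e|\leq\eta,\qquad\Big\|S-\sum_{e\in\partial R}Q_eZ_e\Big\|\leq\eta .
\end{equation}

Put $\eta'=\eta/(\sqrt D\sum_v|\alpha_v|)$.
Choose a simple field $b=(Q_gZ^0_g)$ with $\|h-b\|<\eta'/2$, and let $c$ bound $|Z_g^0|$.
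By Lemma~\ref{lem:singular}(c), there is then a polynomial $p(z)=\sum_jc_jz^j$ with
\[
\|h-p(U)b\|\leq\eta',\qquad c\sum_j|c_j|q^{-j/2}\leq\eta'.
\]
Since $X_v=\sum_{g^-=v}h_g$, the vector $\tilde X_v=\sum_{g^-=v}(p(U)b)_g$ is within $\sqrt D\,\eta'$ of $X_v$.

Let $R=\N^{K+\deg p}(o)$.
For $v\in\N^K(o)$ and $e\in\partial R$, the path $e_0\to\dots\to e_l=e$ starting at $v$ has $l\geq\deg p$.
Lemma~\ref{lem:relations} gives
\[
Q_e\tilde X_v=Q_eZ_{e,v},\qquad Z_{e,v}=\sum_jc_jq^{-j/2}Z^0_{e_j},\qquad|Z_{e,v}|\leq\eta'.
\]
The projection $\sum_{e\in\partial R}Q_e$ fixes $X_v$ by Lemma~\ref{lem:singular}(b).
Therefore $Z_e=\sum_v\alpha_vZ_{e,v}$ satisfies~\eqref{eq:small}.

By Lemma~\ref{lem:singular}(a), each $Q_eS$ with $e\in\partial R$ is a linear combination of the vectors $(U^{*l}h)_e$.
Lemma~\ref{lem:constant} and~\eqref{eq:Vbound} then yield
\[
\sum_{e\in\partial R}V_e(S,S)\approx\sum_{e\in\partial R}\|Q_eS\|^2=\sigma^2 .
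\]
By~\eqref{eq:Vbound}, \eqref{eq:small} and Cauchy--Schwarz, the limiting $L^1$ distance between this sum and $\sum_eV_e(Z_e,Z_e)$ is at most $\eta(2\sigma+\eta)$.
Now apply Lemma~\ref{lem:martingale} and choose a suitable $i$.
We obtain a martingale with increments bounded by $4\eta$, such that
\[
\|L-S\|_2\leq2\eta,\qquad\big\|\langle L\rangle-\sigma^2\big\|_1\leq2\eta(2\sigma+\eta).
\]
The martingale central limit theorem~\cite[Theorem~35.12]{Billingsley} applies when the increments tend uniformly to zero and the total conditional variance tends in probability to a positive constant.
As $\eta\to0$, it shows that $L$ converges in law to the centered Gaussian with variance $\sigma^2$.
Since $L\to S$ in $L^2$, this is the law of $S$. \qed

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

Suppose the statement fails for $\delta=1/t$, for every integer $t\geq1$.
For each $t$, a violating signal then exists with probability bounded away from zero along some sequence of sizes.
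By Lemma~\ref{lem:generic}, we can choose a graph carrying such a signal that also meets both conditions of Definition~\ref{def:generic} within $1/t$, for all radii and alphabet sizes up to $t$.
Taking the sizes increasing gives a generic sequence.

Along a subsequence, these signals converge to a process $X$, and their spectra converge to a measure carried by $E$.
By~\eqref{eq:fatou}, $\nu_X$ is finite and singular, so $X$ is Gaussian by Theorem~\ref{thm:main}.
The distance to $\mu_K(X)$ tends to zero, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The construction uses filtered white noise, as in~\cite{BV}.
Let $\xi$ be standard Gaussian white noise, and let $\zeta$ be an independent field of independent uniform signs.
For polynomials $p,r$, generate the signal $p(A)\xi+r(A)\zeta$ on $G_n$.
The graphs are locally tree-like, and the dependence has bounded range.
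Hence the local distributions and average power converge in probability to those of the same process on $\T$.
By diagonalization, any limit of such processes in law and in second moment is the limit of delocalized signals on the whole sequence $(G_n)$.

Choose polynomials with $p_t^2\kappa\to\nu$ weakly, which is possible because $\kappa$ has support $\Lambda$.
The Gaussian processes $p_t(A)\xi$ converge to $Z_\nu$ in the required sense.
This gives delocalized signals $x_n\to Z_\nu$, and $\nu_{x_n}\to\nu$ by~\eqref{eq:fatou}.

Suppose that $\nu$ is singular, and take any delocalized sequence with $\nu_{x_n}\to\nu$.
Every subsequential limit has spectrum $\nu$, and has mean zero because $\nu(\{D\})=0$.
By Theorem~\ref{thm:main} it is Gaussian, and so has the law of $Z_\nu$.

Otherwise, write $\nu^{\rm ac}=\varphi^2\kappa$ with $\varphi\neq0$ in $L^2(\kappa)$.
Let $X=Z_{\nu^{\rm s}}+\varphi(A)\zeta$, with independent summands.
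This process has spectrum $\nu$, and it is a limit of the kind just considered.
The fourth cumulant of $X_o$ is $-2\sum_v[\varphi(A)]_{ov}^4\neq0$, so $X_o$ is not Gaussian. \qed

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

Pass to a subsequence with $x_n\to X$.
Then $|X_o|\leq1$ and $\nu_X=\nu$.
By Theorem~\ref{thm:main}, $Z=X^{\rm s}-\E X_o$ is a centered Gaussian process with variance $\sigma^2=\nu^{\rm s}([-D,D))$.
Orthogonality gives
\[
\sigma^2=\E[X_oZ_o]\leq\E|Z_o|=\sigma\sqrt{2/\pi},
\]
which is the upper bound.

Conversely, let $\rho$ be a singular probability measure on $\Lambda$, and put $Z=Z_\rho$.
By Appendix~\ref{app:converse}, there are signals $z_n\to Z$.
Since $Z_o\neq0$ almost surely, $\operatorname{sign}(z_n)\to X=\operatorname{sign}(Z)$.
Gaussian regression gives $\E X_uZ_v=\sqrt{2/\pi}\,\E Z_uZ_v$ for all $u,v$.
Thus $X-\sqrt{2/\pi}\,Z$ is uncorrelated with $Z$, and $\nu_X\geq(2/\pi)\rho$.
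The upper bound leaves no room for further singular mass on $[-D,D)$.
There is none at $D$ by Theorem~\ref{thm:main}, as $X$ is centered.
Hence $\nu_X^{\rm s}=(2/\pi)\rho$, and scaling the signals down gives all smaller masses. \qed

\end{document}
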